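\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}
\usepackage{geometry}
\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\fR}{f_{\mathrm{R}}}
\newcommand{\ys}{y_\star}

\begin{document}
\title{A note on Douglas-Rachford, step sizes, and\\ random signs in phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For real phase retrieval, the relaxed Douglas-Rachford algorithm known as RRR is gradient descent with a constant step size $\beta\in(0,2)$ on an objective whose critical points are exactly the solutions.
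We show that its success depends on the arithmetic of $\beta$.
Suppose that a signal of length $n$ is measured by $m\geq Cn\log m$ Gaussian vectors, and that RRR starts from the measured magnitudes with random signs.
If $1/\beta$ is not an integer, then with high probability RRR never finds the signal, and it also fails from every point in a surrounding ball of dimension-free relative radius.
When the initial signs are biased towards the truth, we determine the critical bias in closed form. It vanishes precisely at $\beta=1,\frac12,\frac13,\ldots$
In addition, Douglas-Rachford has stable two-cycles for all positive magnitudes whenever the leverage scores of the sensing matrix are below $1/3$.
\end{abstract}

\section{Introduction}

Let $A\in\RR^{m\times n}$ be a sensing matrix. Real phase retrieval asks to recover a signal $x_\star\in\RR^n$, up to sign, from the magnitudes
\begin{equation}\label{eq:pr}
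b=|Ax_\star|.
\end{equation}
Equivalently, one looks for a point in the intersection of the column space $\col(A)$ with the set $\B=\{y\in\RR^m:\ |y|=b\}$.
A leading method for such problems is relaxed-reflect-reflect (RRR)~\cite{Elser2018,ELB}. It has a single parameter $\beta\in(0,2)$, and the choice $\beta=1$ gives Douglas-Rachford.

Levin and Bendory~\cite{LB} observed that in the real case RRR is gradient descent, with step size $\beta$, on an explicit objective $\fR$. They showed that all critical points of $\fR$ correspond to solutions, proved local convergence for every $\beta\in(0,2)$, and left global convergence open. Their numerical example uses $\beta=1/2$ and $\beta=1$.

This interpretation raises a question that does not seem to have been asked: \emph{for which step sizes does gradient descent on $\fR$ find the signal?}
We study it for the classical initialization, in which the measured magnitudes receive random phases~\cite{GS}; in the real case, these are random signs. We take $A$ to be Gaussian with many rows.
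This problem is considered easy, since randomly initialized gradient descent on a least squares loss solves it~\cite{CCFM}. One would therefore expect $\beta$ to affect only the speed.

We show that $\beta$ decides the outcome. Unless $1/\beta$ is an integer, RRR oscillates forever with high probability (Theorem~\ref{thm:unbiased}). If each initial sign is correct with probability $(1+\mu)/2$, then there is a sharp threshold $\mu_c(\beta)$ between permanent oscillation and exact recovery (Theorem~\ref{thm:biased}). For instance, with $\beta=3/4$ the algorithm fails even when $64\%$ of the signs are correct, whereas with $\beta=1/2$ any small fixed bias suffices. The two step sizes used in~\cite{LB} thus belong to the exceptional sequence $1,\frac12,\frac13,\ldots$

Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:prior} reviews earlier work. Section~\ref{sec:plane} derives the threshold from a two-dimensional model. The main results appear in Section~\ref{sec:analysis}.

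\section{The real phase retrieval problem and RRR}\label{sec:setup}

We write $\ys=Ax_\star$, $P=AA^\dagger$ and $Q=I-P$. The $i$th entry of $y$ is $y[i]$, the entry-wise product is $\odot$, and all norms are Euclidean. Throughout, the entries of $b$ are positive. The projector onto $\B$ is $P_\B(y)=b\odot\sign(y)$. We set $\sign(0)=1$, so that $P_\B(y)$ always lies in $\B$.

A \emph{run} of RRR is a sequence $y_{t+1}=T(y_t)$, where
\begin{equation}\label{eq:RRR}
T(y)=y+\beta\big(2PP_\B(y)-Py-P_\B(y)\big)=(I-\beta P)y+\beta(2P-I)P_\B(y).
\end{equation}
By~\cite[Section~4]{LB}, at every point without zero entries we have $T(y)=y-\beta\nabla\fR(y)$, where
\begin{equation}\label{eq:fr}
\fR(y)=\|y-PP_\B(y)\|^2-\tfrac12\left(\|y-Py\|^2+\|y-P_\B(y)\|^2\right).
\end{equation}
The two components of a run satisfy
\begin{equation}\label{eq:PQ}
Py_{t+1}=(1-\beta)Py_t+\beta PP_\B(y_t),\qquad Qy_{t+1}=Qy_t-\beta QP_\B(y_t).
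\end{equation}

\begin{defn}
A run \emph{succeeds} if $P_\B(y_t)$ is eventually constant and equal to $\ys$ or $-\ys$. It is \emph{trapped up to time} $t_*\in[0,\infty]$ if
\[
\|QP_\B(y_t)\|\geq\tfrac45\|b\|\qquad\text{for all integers } 0\leq t\leq t_*.
\]
\end{defn}

By~\eqref{eq:PQ}, a successful run converges, and $Py_t\to\pm\ys$. In a trapped run, the estimate $P_\B(y_t)$ stays far from every solution, and every step has length at least $\frac45\beta\|b\|$.

In the \emph{Gaussian model}, $x_\star\neq0$ is fixed and the entries of $A$ are i.i.d.\ standard normal. A \emph{random start with bias} $\mu\in[0,1)$ is the point
\[
\zeta=\sigma\odot\ys\in\B,
\]
where the signs $\sigma[i]\in\{\pm1\}$ are i.i.d.\ with mean $\mu$ and independent of $A$. For $\mu=0$, this is a uniformly random point of $\B$, which can be drawn from the data alone.

\section{Douglas-Rachford beyond local convergence}\label{sec:prior}

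Local linear convergence of Douglas-Rachford and of its relatives is known for several phase retrieval models~\cite{CF,LZ,LB}. Fannjiang and Zhang~\cite{FZ} studied a proximal variant and proved that, in a range of its parameter, every attracting fixed point without zero entries is a solution. Krishan Lal~\cite{Lal} recently analyzed the limit $\beta\to0$ of RRR near transversal intersections and along prescribed chains of cells. These results do not determine the outcome of a run that starts at random.

It is also known that Douglas-Rachford can fail on non-convex sets. Cycles in small examples appear in~\cite{ABT,BN,HLN}. Noll~\cite{Noll} constructed a two-pixel phase retrieval problem, with a specially designed prior, on which the iterations do not converge. Barnett et al.~\cite{BEGM} discuss attracting sets other than solutions in Fourier phase retrieval. The closest precedent for an arithmetic effect is due to Bauschke, Dao and Lindstrom~\cite{BDL}. For a hyperplane and two points on opposite sides of it, they showed that the iterations eventually cycle if and only if the ratio of the two distances to the hyperplane is rational. That problem has no solution.

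Our results concern a solvable problem in any dimension, a typical matrix and a typical random start. To our knowledge, neither permanent failure of RRR in this setting nor a threshold for its success was known.

\section{RRR as gradient descent in a plane}\label{sec:plane}

Suppose first that $\zeta\in\B$ is exactly orthogonal to $\col(A)$. Then~\eqref{eq:fr} and~\eqref{eq:RRR} give, for $q\neq0$,
\begin{equation}\label{eq:line}
\fR(q\zeta)=\left(|q|-\tfrac12\right)\|b\|^2,\qquad T(q\zeta)=(q-\beta\sign q)\,\zeta .
\end{equation}
On this line, RRR is gradient descent on the absolute value. Starting from $q=1$, it reaches the kink if $1/\beta$ is an integer. Otherwise, it jumps back and forth across the kink forever.

To include a bias, let $\zeta=\sigma\odot\ys$ be any point of $\B$, let $\mu\in(0,1)$, and put $h=\zeta-\mu\ys$. For a random start with bias $\mu$ and $m\gg n$, the vector $Ph$ is small. The $i$th entry of $y=p\ys+qh$ is $\eta^{\sigma[i]}\ys[i]$, where
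\[
\eta^+=p+(1-\mu)q,\qquad \eta^-=p-(1+\mu)q.
\]
We call the state $(p,q)$ \emph{aligned} if $\eta^+\eta^->0$ and \emph{split} if $\eta^+\eta^-<0$. Let $s=\sign\eta^+$. In an aligned state, $s=\sign p$ and $P_\B(y)=s\ys$. In a split state, $s=\sign q$ and $P_\B(y)=s\zeta$. Define the \emph{planar map} by
\begin{equation}\label{eq:planar}
(p',q')=\begin{cases}
\big((1-\beta)p+\beta s,\ q\big)&\text{if $(p,q)$ is aligned},\\
\big((1-\beta)p+\beta s\mu,\ q-\beta s\big)&\text{if $(p,q)$ is split}.
\end{cases}
\end{equation}
Substitution in~\eqref{eq:RRR} shows that
\begin{equation}\label{eq:defect}
T(p\ys+qh)=p'\ys+q'h+\big(2(q-q')-\beta q\big)Ph.
\end{equation}
Thus, the planar map describes RRR exactly when $Ph=0$. The start $\zeta$ is the state $(\mu,1)$.

Put
\[
k=\lfloor1/\beta\rfloor,\qquad r_0=1-k\beta,\qquad r_1=\beta-r_0,\qquad \gamma=\frac{\beta}{2-\beta},
\]
and note that $r_0,r_1\in[0,1]$. The \emph{critical bias} is
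\begin{equation}\label{eq:muc}
\mu_c(\beta)=\min\left\{\frac{r_0}{1-r_0},\ \frac{r_1}{1+r_1},\ \frac{r_0}{\gamma+r_0},\ \frac{r_1}{\gamma+r_1}\right\},
\end{equation}
with $1/0=\infty$. It is at most $1/2$, and it vanishes if and only if $1/\beta$ is an integer. Some values are:
\[
\begin{array}{c|cccccccc}
\beta&0.3&1/3&0.4&0.5&0.75&0.9&1&1.5\\ \hline
\mu_c(\beta)&1/9&0&1/6&0&5/17&11/101&0&1/7
\end{array}
\]

\begin{prop}\label{prop:planar}
For each $\beta\in(0,2)$ there is a countable set $X_\beta$ such that, for $\mu\in(0,1)$, the planar orbit of $(\mu,1)$ satisfies the following.
\begin{enumerate}
\item If $\mu<\mu_c(\beta)$, then all states are split, and from time $k$ on, $q_t$ alternates between $r_0$ and $-r_1$.
\item If $\mu>\mu_c(\beta)$ and $\mu\notin X_\beta$, then from some time on all states are aligned, with the same sign $s$.
\end{enumerate}
In both cases, $|q_t|\leq1$ for all $t$ and $\inf_t\min(|\eta_t^+|,|\eta_t^-|)>0$.
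\end{prop}

\begin{proof}
Extend $r_j$ with period two, and define $\pi_0=-1$ and $\pi_{j+1}=(\beta-1)\pi_j+\beta$. Then $\pi_1=1$ and $\pi_j=\gamma-(1+\gamma)(\beta-1)^j$. Hence the even terms move monotonically from $-1$ towards $\gamma$, and the odd terms from $1$ towards $\gamma$. As long as all earlier states are split, induction gives
\begin{equation}\label{eq:splitorbit}
(p_t,q_t)=(\mu,1-t\beta)\quad(t\leq k),\qquad (p_{k+j},q_{k+j})=(-1)^j(-\mu\pi_j,\,r_j)\quad(j\geq0).
\end{equation}
The state at time $t\leq k$ is split if and only if $\mu<(1+\mu)(1-t\beta)$. The state at time $k+j$ is split if and only if
\begin{equation}\label{eq:splitcond}
-(1+\mu)r_j<\mu\pi_j<(1-\mu)r_j.
\end{equation}
The condition $\mu<\mu_c$ is equivalent to the four inequalities
\[
\mu<(1+\mu)r_0,\qquad \mu<(1-\mu)r_1,\qquad \mu\gamma<(1-\mu)r_0,\qquad \mu\gamma<(1-\mu)r_1.
\]
By monotonicity, they imply all of the above conditions with a uniform slack. This proves the first part.

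Let $X_\beta$ be the set of $\mu$ for which $\eta^+\eta^-=0$ at one of the states~\eqref{eq:splitorbit}. At each such state $\eta^\pm$ is an affine function of $\mu$. If $r_0=0$ we include only the times $t\le k$, since the state $(\mu,0)$ is aligned. None of these functions is identically zero, so $X_\beta$ is countable.

If $\mu>\mu_c$, then one of the four inequalities is strictly reversed. Thus~\eqref{eq:splitcond} fails for some $j$, and there is a first state that is not split. For $\mu\notin X_\beta$ this state is aligned, with some sign $s$. While the orbit stays aligned with this sign, $q$ is constant, $sp-1$ is multiplied by $1-\beta$ at each step, and $s\eta^\pm$ differs from $sp$ by a constant. If initially $sp\leq1$, then $sp$ never drops below its initial value, and we are done.

Otherwise, the first aligned state occurs at a time $k+j$ with $sp=\mu\pi_j>1$. This forces $\beta>1$ and $j\geq2$. The preceding state was split, so
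\[
\mu\pi_j<(\beta-1)(1-\mu)+\beta\mu<1+\mu .
\]
All later values of $sp$ are therefore at least $2-\mu\pi_j>1-\mu$. Since $s\eta^+=sp-(1-\mu)r_j$ and $s\eta^-=sp+(1+\mu)r_j$, both stay bounded below by a positive number.
\end{proof}

Transferring this result to RRR is not routine. Because $Ph\neq0$, some entries will disagree in sign with the planar prediction. The linear part $I-\beta P$ of~\eqref{eq:RRR} is the identity on $\col(A)^\perp$, so it does not damp the resulting errors. Most of our work goes into showing that these errors do not accumulate, even over infinitely many iterations.

\section{Analysis}\label{sec:analysis}

In the results on the Gaussian model, $C$ and $c$ are positive constants that depend only on the parameters fixed at the beginning of the statement, and
\begin{equation}\label{eq:horizon}
t_*=\begin{cases}\infty&\text{if } m\geq Cn\log m,\\ \exp(cm/n)&\text{otherwise.}\end{cases}
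\end{equation}
The proofs are deferred to Section~\ref{sec:proofs}.

\paragraph{Random signs.}
The first result allows each entry of the start to have its own amplitude.

\begin{thm}\label{thm:unbiased}
Fix $\beta\in(0,2)$ and $d,M>0$. Let $\lambda\in[0,M]^m$ satisfy $\dist(\lambda[i],\beta\ZZ)\geq d$ for all $i$. In the Gaussian model with $m\geq Cn$, let $\zeta$ be a random start with bias zero. Then, with probability at least $1-C/m$, every run with
\[
\|y_0-\lambda\odot\zeta\|\leq c\|b\|
\]
is trapped up to time $t_*$.
\end{thm}

With $\lambda[i]=1$, the theorem covers the start $y_0=\zeta$ whenever $1/\beta$ is not an integer. Every step size has such traps; for example, Douglas-Rachford is trapped when started from $\zeta/2$.

\paragraph{A sharp threshold.}
The planar model also predicts the correct outcome for biased signs.

\begin{thm}\label{thm:biased}
Fix $\beta\in(0,2)$ and $\mu\in(0,1)$. In the Gaussian model with $m\geq Cn$, let $\zeta$ be a random start with bias $\mu$. With probability at least $1-C/m$:
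\begin{enumerate}
\item if $\mu<\mu_c(\beta)$, then every run with $\|y_0-\zeta\|\leq c\|b\|$ is trapped up to time $t_*$;
\item if $\mu>\mu_c(\beta)$ and $\mu$ is outside the countable set $X_\beta$, then every such run succeeds.
\end{enumerate}
\end{thm}

\paragraph{Reciprocals of integers.}
When $\mu_c(\beta)=0$, even a bias that tends to zero can suffice. What matters is the direction of $P\zeta$.

\begin{prop}\label{prop:resonance}
Fix $\beta$ such that $1/\beta$ is an integer. In the Gaussian model with $m\geq Cn$, the following holds with probability at least $1-C/m$. If $\zeta\in\B$ satisfies $\|P\zeta-\mu\ys\|\leq c\mu\|b\|$ for some $\mu\in(0,\beta/2]$, then the run from $\zeta$ succeeds.
\end{prop}

Consequently, the arithmetic condition is also sharp for unbiased signs.

\begin{cor}\label{cor:iff}
Fix $n$ and $\beta\in(0,2)$. In the Gaussian model, the probability that RRR succeeds from a uniformly random point of $\B$ tends to zero as $m\to\infty$ if and only if $1/\beta$ is not an integer.
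\end{cor}

\paragraph{Exact cycles.}
No randomness is needed to obtain an open set of failing starts.

\begin{prop}\label{prop:cycle}
Let $\beta\in(0,2)$, and suppose that $P[i,i]<\frac{2-\beta}{4-\beta}$ for all $i$. Let $z$ minimize $\|Pz\|$ over $\B$, and put
\[
y=\frac\beta2\,Qz-\frac{\beta}{2-\beta}\,Pz.
\]
Then $z\notin\col(A)$, and $y$ has no zero entries. Every run with $\|y_0-y\|<\min_i|y[i]|$ satisfies $P_\B(y_t)=(-1)^tz$ and converges to a cycle of period two.
\end{prop}

An equal-norm tight frame, such as a real harmonic frame, has $P[i,i]=n/m$. For such a frame with $m>3n$, Douglas-Rachford therefore fails on an open set for \emph{every} signal with positive magnitudes. If $m>2n$, the same holds for RRR with a small enough step. In particular, the question of global convergence in~\cite[Section~3.1]{LB} has a negative answer, even if a null set of starts is discarded.

\paragraph{The complex case.}
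The gradient interpretation in~\cite{LB} relies on the sign function being locally constant, and so does the stability of our traps. If $z\in\B$ and $Pz=0$, then $\{rz,(r-\beta)z\}$ is a two-cycle for each $r\in(0,\beta)$, over $\RR$ and over $\CC$ alike. Over $\RR$, the Jacobian of $T\circ T$ there is $(I-\beta P)^2$, whose norm is at most one. Over $\CC$, where $P_\B(y)=b\odot y/|y|$, we have instead:

\begin{prop}\label{prop:complex}
Let $A\in\CC^{m\times n}$ be nonzero, and let $z\in\CC^m$ satisfy $|z|=b$ and $Pz=0$. If $r\in(0,\beta)$ and $r\neq\beta/2$, then the real Jacobian of $T\circ T$ at $rz$ has an eigenvalue of modulus greater than one.
\end{prop}

\section{Discussion}

The objective $\fR$ has no spurious critical points, but it has V-shaped valleys such as~\eqref{eq:line}. Random signs place all entries at the same relative position in such a valley. The entries then cross it together, and the step size determines whether they ever stop near the bottom. The failure is thus caused by the start and the step size jointly. For a fixed bias $\mu>0$ there is a simple remedy: Lemma~\ref{lem:capture} below, with $v=0$ and $p_0=\mu$, shows that for large $m/n$ the run from $P\zeta$ succeeds with high probability, whatever the fixed step size.

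Several questions remain open. We prove permanent trapping for $m\geq Cn\log m$, but only the horizon $\exp(cm/n)$ for $m\geq Cn$. We do not decide the biases in $X_\beta$ or the critical bias itself. In particular, for unbiased signs and integer $1/\beta$, we show only that the success probability stays positive in fixed dimension. Our constants are large, so the theorems say nothing about small oversampling ratios such as the $80\times50$ example in~\cite{LB}. Finally, we make no claim about other initializations, such as white noise.

\section{Proofs}\label{sec:proofs}

The iterations are homogeneous in $(y,b)$, so we normalize $\|b\|=1$. We write $b_{\min}=\min_ib[i]$ and $\Lambda=\sum_{t\geq0}|1-\beta|^t\geq1$. The norm of the restriction of $y$ to an index set $E$ is denoted by $\|y\|_E$.

\subsection{Pseudo-orbits}

We say that $(A,b)$ is \emph{$\omega$-spread} if, with $K=2016$,
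\begin{equation}\label{eq:spread}
\|a\|_E^2\leq\left(\omega+K\|b\|_E^{1/2}\right)\|a\|^2\qquad\text{for all } a\in\col(A)\text{ and all } E.
\end{equation}
This is a weighted version of the usual notion of a spread subspace; see~\cite{GLR}. By duality, \eqref{eq:spread} implies $\|Pw\|^2\leq(\omega+K\|b\|_E^{1/2})\|w\|^2$ for every $w$ supported on $E$.

A sequence $\tilde y_t$ is an \emph{$\epsilon$-pseudo-orbit} if each $\rho_t=T(\tilde y_t)-\tilde y_{t+1}$ lies in $\col(A)$ and has norm at most $\epsilon$. A vector $y$ has \emph{margin} $\delta$ if $|y[i]|\geq2\beta\delta b[i]$ for all $i$. To compare a run with a pseudo-orbit, we use
\[
e_t=y_t-\tilde y_t,\qquad \xi_t=P_\B(y_t)-P_\B(\tilde y_t),\qquad \Delta_t=\beta\sum_{s<t}\xi_s,\qquad g_t=e_t+\Delta_t.
\]
By~\eqref{eq:RRR},
\begin{equation}\label{eq:error}
e_{t+1}=(I-\beta P)e_t+\beta(2P-I)\xi_t+\rho_t.
\end{equation}
Suppose that $\tilde y_t$ has margin $\delta$. If $\xi_t[i]\neq0$, then $|e_t[i]|\geq|\tilde y_t[i]|\geq\delta\beta|\xi_t[i]|$. Since $\|I-\beta P\|\leq1$ and $2P-I$ is orthogonal, we obtain
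\begin{equation}\label{eq:onestep}
\beta\|\xi_t\|\leq\|e_t\|/\delta,\qquad \|e_{t+1}\|\leq(1+1/\delta)\|e_t\|+\epsilon.
\end{equation}
This controls any fixed number of iterations. The next two subsections treat unbounded times.

\subsection{Oscillating pseudo-orbits}

We begin with a single entry. Its recursion is of the type used in one-bit sigma-delta quantization~\cite{DD}. The following lemma shows that a large accumulated error requires a large input during a comparably long, recent time window.

\begin{lemma}\label{lem:scalar}
Let $0<\delta\leq1/2$, and let $\theta_0,\theta_1,\ldots$ alternate in sign, with $\delta\leq|\theta_t|\leq1-\delta$. Let $\phi_t$ be real numbers with $\phi_t=0$ for $t<0$. Define the integers $N_t$ by $N_0=0$ and
\[
N_{t+1}=N_t+\tfrac12\big(\sign(\theta_t+\phi_t-N_t)-\sign\theta_t\big).
\]
If $N_t\neq0$, then there is $L\in\{1,2,4,\ldots\}$ such that
\[
|N_t|\leq L<2t\qquad\text{and}\qquad L^2\leq\left(\frac{84}{\delta}\right)^2\frac1{3L}\sum_{s=t-3L}^{t-1}\phi_s^2.
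\]
\end{lemma}

\begin{proof}
Put $\nu_s=2N_s-\frac12\sign\theta_s$ and $\ell_s=|\nu_s|-\frac12$. Then $\ell_s$ is an integer with $|N_s|\leq\ell_s\leq2|N_s|$. Since the signs of $\theta_s$ alternate,
\[
\nu_{s+1}=\nu_s+\sign(\theta_s+\phi_s-N_s).
\]
Hence $\ell_{s+1}=\ell_s\pm1$, unless both are zero.

Call $s$ an \emph{ascent} if $\ell_{s+1}=\ell_s+1$. At an ascent with $N_s=0$, the signs of $\theta_s+\phi_s$ and $\theta_s$ differ, so $|\phi_s|\geq\delta$. At an ascent with $N_s\neq0$, the sign of $\theta_s+\phi_s-N_s$ equals that of $N_s$, so $|\phi_s|\geq|N_s|-1+\delta\geq\delta|N_s|$. As $\ell_{s+1}\leq2|N_s|+1$, every ascent satisfies
\begin{equation}\label{eq:ascent}
|\phi_s|\geq\delta\ell_{s+1}/3.
\end{equation}

Choose $\tau\in\{0,\ldots,t\}$ that maximizes $\ell_\tau+\tau/2$, and let $H=\ell_\tau$. Then $H\geq\ell_t+(t-\tau)/2$. Together with $\ell_0=0$, this gives
\[
1\leq|N_t|\leq H\leq\tau,\qquad t-\tau\leq2H.
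\]
Let $j=\lceil H/2\rceil$ and consider the times $s=\tau-j,\ldots,\tau-1$. They lie in $[t-3H,t-1]$ and satisfy $\ell_{s+1}\geq H-j+1>H/2$. In particular, $\ell$ changes by $\pm1$ at each of them. By the choice of $\tau$, the total change is $\ell_\tau-\ell_{\tau-j}\geq-j/2$. Therefore, at least $j/4\geq H/8$ of these times are ascents, and~\eqref{eq:ascent} yields
\[
\sum_{s=t-3H}^{t-1}\phi_s^2\geq\frac H8\left(\frac{\delta H}6\right)^2=\frac{\delta^2H^3}{288}.
\]
Let $L$ be the power of two in $[H,2H)$. The claim follows because $3\cdot8\cdot288\leq84^2$.
\end{proof}

\begin{lemma}\label{lem:trap}
For $\beta\in(0,2)$ and $\delta\in(0,1/2]$, there are $c_1,C_1>0$ with the following property. Let $(A,b)$ be $\omega$-spread and let $\epsilon\leq c_1$. Let $\tilde y_t$ be an $\epsilon$-pseudo-orbit such that, for all $t$ and $i$,
\[
P_\B(\tilde y_{t+1})=-P_\B(\tilde y_t),\qquad \delta\leq\frac{|\tilde y_t[i]|}{2\beta b[i]}\leq1-\delta.
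\]
Then every run with $\|e_0\|\leq\epsilon$ satisfies $\|e_t\|\leq C_1\epsilon$ at all times $t\geq1$ for which
\begin{equation}\label{eq:scales}
\omega J_t\leq c_1,\qquad\text{where } J_t=2+\log_2\min(t,1/b_{\min}).
\end{equation}
\end{lemma}

\begin{proof}
Let $B=84/\delta$ and $R=2B$. We first bound $g_t$ in terms of $\Delta_t$. Put $w_t=P(e_t-\Delta_t)$. Applying $Q$ and $P$ to~\eqref{eq:error} gives
\[
Qg_t=Qe_0,\qquad Pg_t=w_t+2P\Delta_t,\qquad w_{t+1}=(1-\beta)w_t-\beta P\Delta_t+\rho_t.
\]
Consequently, if $\|\Delta_{s'}\|\leq R\epsilon$ for all $s'\leq s$, then $\|w_s\|\leq\epsilon+\Lambda(2R+1)\epsilon$, and so
\begin{equation}\label{eq:gbound}
\|Pg_s\|\leq6\Lambda R\epsilon,\qquad \|g_s\|\leq7\Lambda R\epsilon,\qquad \|e_s\|\leq8\Lambda R\epsilon.
\end{equation}
It thus suffices to prove $\|\Delta_t\|\leq R\epsilon$. We use induction on $t$, noting that $\Delta_0=0$ and that $J_t$ is nondecreasing. Assume the bound for all $s<t$.

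Since $y_s=\tilde y_s+g_s-\Delta_s$, Lemma~\ref{lem:scalar} applies to each entry $i$, with
\[
(\theta_s,\phi_s,N_s)=\frac{1}{2\beta b[i]}\big(\tilde y_s[i],\,g_s[i],\,\Delta_s[i]\big).
\]
It assigns a scale $L=2^j$ to each $i$ in the support of $\Delta_t$. Let $E_j$ be the set of entries with scale $2^j$. All entries of $E_j$ share the same time window. Summing the conclusions of Lemma~\ref{lem:scalar} over $E_j$, with weights $(2\beta b[i])^2$, and bounding the time average by a maximum, we get
\begin{equation}\label{eq:scalebound}
\|\Delta_t\|_{E_j}\leq2^{j+1}\beta\|b\|_{E_j}\leq B\max_{0\leq s<t}\|g_s\|_{E_j}.
\end{equation}

We use this inequality twice. First, together with~\eqref{eq:gbound}, it gives
\[
\|b\|_{E_j}\leq2^{-j}\alpha,\qquad\text{where }\alpha=\frac{7B\Lambda R\epsilon}{2\beta}.
\]
For small $c_1$ we have $\alpha\leq1$. A nonempty $E_j$ then requires $2^j\leq1/b_{\min}$, in addition to $2^j<2t$. Hence at most $J_t$ of the sets are nonempty.

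Second, write $g_s=Qe_0+Pg_s$. By~\eqref{eq:spread} and~\eqref{eq:gbound}, for $s<t$,
\[
\|g_s\|_{E_j}^2\leq2\|Qe_0\|_{E_j}^2+2\left(\omega+K2^{-j/2}\sqrt\alpha\right)(6\Lambda R\epsilon)^2.
\]
We substitute this in~\eqref{eq:scalebound} and sum over the nonempty sets $E_j$. These sets are disjoint and $\sum_j2^{-j/2}\leq4$, so
\[
\|\Delta_t\|^2\leq2B^2\epsilon^2+72B^2\Lambda^2\left(\omega J_t+4K\sqrt\alpha\right)R^2\epsilon^2.
\]
The first term equals $R^2\epsilon^2/2$. The second is at most $R^2\epsilon^2/2$ if $c_1$ is small enough in terms of $\beta$ and $\delta$. This completes the induction.
\end{proof}

\subsection{Pseudo-orbits with correct signs}

Here all the errors in a given entry have the same sign. This permits an argument in the spirit of the perceptron mistake bound~\cite{Novikoff}, with no logarithmic loss.

\begin{lemma}\label{lem:capture}
For $\beta\in(0,2)$ and $\delta\in(0,1/2]$, there is $c_2>0$ with the following property. Let $(A,b)$ be $\omega$-spread and let $\omega,\epsilon\leq c_2$. Let $\tilde y_t=p_t\ys+v$, where
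\[
p_{t+1}=(1-\beta)p_t+\beta,\qquad \|Pv\|\leq\epsilon,\qquad \tilde y_t[i]/\ys[i]\geq2\beta\delta\quad\text{for all } t,i.
\]
Then every run with $\|e_0\|\leq\epsilon$ succeeds. The same holds with $-\ys$ in place of $\ys$.
\end{lemma}

\begin{proof}
The two cases are proved in the same way, and we treat the first. Here $\xi_t=P_\B(y_t)-\ys$. Put $u_t=Py_t-p_t\ys$. By~\eqref{eq:PQ},
\begin{equation}\label{eq:gsplit}
g_t=(Qe_0-Pv)+u_t+P\Delta_t,\qquad u_{t+1}=(1-\beta)u_t+\beta P\xi_t.
\end{equation}
Both $Qe_0-Pv$ and $u_0=Pe_0+Pv$ have norm at most $2\epsilon$.

Let $N_t[i]$ be the number of times $s<t$ with $\xi_s[i]\neq0$. Then $\Delta_t[i]=-2\beta N_t[i]\ys[i]$, and hence $\sum_{t<\tau}\|\beta\xi_t\|^2\leq\|\Delta_\tau\|^2$ for every $\tau$. If $\xi_t[i]\neq0$, then $y_t[i]/\ys[i]\leq0$. As $y_t=\tilde y_t+g_t-\Delta_t$, this implies
\begin{equation}\label{eq:mistake}
-g_t[i]/\ys[i]\geq2\beta(\delta+N_t[i])\geq2\beta\delta(2N_t[i]+1).
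\end{equation}
In particular, $\beta\|\xi_t\|\leq\|g_t\|/\delta$. Multiplying~\eqref{eq:mistake} by $2\beta b[i]^2$ gives $\beta\xi_t[i]g_t[i]\geq\delta(\Delta_{t+1}[i]^2-\Delta_t[i]^2)$. Summing over entries and times,
\begin{equation}\label{eq:energy}
\delta\|\Delta_\tau\|^2\leq\sum_{t<\tau}\langle g_t,\beta\xi_t\rangle.
\end{equation}

We claim that $\|\Delta_\tau\|\leq R\epsilon$ for all $\tau$, where $R=8\Lambda/\delta$. This is clear for $\tau=0$. If it holds for $\tau-1$, then~\eqref{eq:gsplit} gives $\|g_{\tau-1}\|\leq(4+\Lambda R+R)\epsilon$. Hence $\|\Delta_\tau\|\leq R'\epsilon$, where $R'$ depends only on $\beta$ and $\delta$. The support $E$ of $\Delta_\tau$ satisfies $2\beta\|b\|_E\leq\|\Delta_\tau\|$. For small $c_2$, we therefore have
\[
\kappa^2:=\omega+K\|b\|_E^{1/2}\leq\frac{\delta}{3\Lambda}.
\]
Every $\xi_t$ with $t<\tau$ is supported on $E$. Writing $D=\|\Delta_\tau\|$, we deduce
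\[
\|P\Delta_\tau\|\leq\kappa D,\qquad \sum_{t<\tau}\|\beta P\xi_t\|^2\leq\kappa^2D^2,\qquad \Big(\sum_{t<\tau}\|u_t\|^2\Big)^{1/2}\leq\Lambda(2\epsilon+\kappa D).
\]
The last bound is Young's convolution inequality, applied to the recursion in~\eqref{eq:gsplit}. By telescoping, we also have $\sum_{t<\tau}\langle P\Delta_t,\beta\xi_t\rangle\leq\frac12\|P\Delta_\tau\|^2$. Inserting the three terms of $g_t$ in~\eqref{eq:energy} now gives
\[
\delta D^2\leq2\epsilon D+\Lambda(2\epsilon+\kappa D)\kappa D+\tfrac12\kappa^2D^2\leq4\Lambda\epsilon D+\tfrac12\delta D^2.
\]
Thus $D\leq R\epsilon$, which proves the claim. The counters $N_t[i]$ are therefore bounded, so $\xi_t=0$ for all large $t$.
\end{proof}

\subsection{The Gaussian model}

\begin{lemma}\label{lem:gauss}
Let $m\geq16n$ and $\omega=8n/m+288m^{-3/8}$. There is an absolute constant $C_0$ such that, with probability at least $1-C_0/m$, the normalized pair $(A,b)$ has the following properties.
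\begin{enumerate}
\item It is $\omega$-spread, and $b_{\min}\geq m^{-3}$.
\item Conditionally on $A$, let $h$ have independent centered entries with $|h[i]|\leq Mb[i]$. If $2M^2\omega\leq\epsilon^2$, then $\Pr(\|Ph\|>\epsilon\mid A)\leq128M^4/(\epsilon^4m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following bounds~\cite[Theorem~II.13]{DS}. For an $l\times n$ standard Gaussian matrix $G$ and $u\geq0$, the event $\|G\|>\sqrt l+\sqrt n+u$ has probability at most $\exp(-u^2/2)$. If $l\geq n$, so does the event $\sigma_{\min}(G)<\sqrt l-\sqrt n-u$.

Thus $\sigma_{\min}(A)\geq\sqrt m/2$, except with probability $\exp(-m/32)$. Apply the first bound to each set of $l$ rows, with $u^2=4l\log(\mathrm em/l)$. The total failure probability is at most $\sum_{l=1}^m(\mathrm em/l)^{-l}\leq1/m$. Outside these events, for all $a\in\col(A)\setminus\{0\}$ and $|E|=l\geq 1$,
\begin{equation}\label{eq:rows}
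\frac{\|a\|_E^2}{\|a\|^2}\leq\frac{8n}m+72\,\frac lm\log\frac{\mathrm em}l\leq\frac{8n}m+288\left(\frac lm\right)^{3/4}.
\end{equation}
For $l\leq\sqrt m$, the right side is at most $\omega$. In particular, $P[i,i]\leq\omega$.

Write $b=|\chi|/\|\chi\|$, where $\chi=Ax_\star/\|x_\star\|$ is a standard Gaussian vector. By Chebyshev's inequality and $\Pr(|\chi[i]|\leq x)\leq x$, with probability $1-O(1/m)$ we have
\[
m/2\leq\|\chi\|^2\leq2m,\qquad \sum_i\chi[i]^4\leq4m,\qquad \min_i|\chi[i]|\geq m^{-2}.
\]
Then $b_{\min}\geq m^{-3}$ and $\sum_ib[i]^4\leq16/m$.

The probability that at least $j$ entries satisfy $|\chi[i]|\leq j/(10m)$ is at most $\binom mj(j/10m)^j\leq(\mathrm e/10)^j$. We may therefore assume that this happens for no $j\geq\sqrt m/2$. If $|E|=l>\sqrt m$, then taking $j=\lceil l/2\rceil$ shows that $|\chi[i]|\geq l/(20m)$ for at least $l/2$ indices in $E$. Hence $\|b\|_E^2\geq(l/m)^3/1600$, and so $(l/m)^{3/4}\leq7\|b\|_E^{1/2}$. With~\eqref{eq:rows}, this proves the first part.

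For the second part, expand $\|Ph\|^2=\sum_{i,j}P[i,j]h[i]h[j]$. Its mean is at most $M^2\sum_iP[i,i]b[i]^2\leq M^2\omega$. The products $h[i]h[j]$ with $i\leq j$ are uncorrelated, so its variance is at most
\[
2M^4\sum_{i,j}P[i,j]^2b[i]^2b[j]^2\leq2M^4\sum_iP[i,i]b[i]^4\leq32M^4/m.
\]
Chebyshev's inequality completes the proof.
\end{proof}

On the event of Lemma~\ref{lem:gauss},
\begin{equation}\label{eq:time}
\omega J_t\leq\frac{8n}m\big(2+\log_2\min(t,m^3)\big)+288m^{-3/8}(2+3\log_2m).
\end{equation}
If $C$ is large and $c$ is small, then $m\geq Cn$ makes $\omega$ as small as we wish, and~\eqref{eq:time} shows that~\eqref{eq:scales} holds for all $1\leq t\leq t_*$. In the next three subsections we work on this event. We always choose $\epsilon$ first, and then $C$ and $c$.

\subsection{Proof of Theorem~\ref{thm:unbiased}}

Let $\lambda_0=\lambda$, $\lambda_{t+1}=\lambda_t-\beta\sign\lambda_t$, and $\tilde y_t=\lambda_t\odot\zeta$. The distance from $\lambda_t[i]$ to $\beta\ZZ$ does not change. Hence every $\tilde y_t$ has margin $\delta=d/(2\beta)\leq1/4$. From time $t_0=\lceil M/\beta\rceil$ on, each $\lambda_t[i]$ has period two, alternates in sign, and has absolute value at most $\beta$. Moreover,
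\[
T(\tilde y_t)-\tilde y_{t+1}=\beta P\big(2P_\B(\tilde y_t)-\tilde y_t\big).
\]
There are at most $2(t_0+2)$ distinct vectors among $\tilde y_t$ and $P_\B(\tilde y_t)=\sign(\lambda_t)\odot\zeta$. Given $A$, each has independent centered entries bounded by $(M+2)b[i]$. By Lemma~\ref{lem:gauss}, with probability at least $1-C/m$ all their projections onto $\col(A)$ have norm at most $\epsilon/6$. Then $\tilde y_t$ is an $\epsilon$-pseudo-orbit.

Let $\|e_0\|\leq c\leq\epsilon$. By~\eqref{eq:onestep}, $\|e_t\|\leq C'\epsilon$ for $t\leq t_0$, where $C'\geq1$ depends only on $\beta,d,M$. For small $\epsilon$, we may apply Lemma~\ref{lem:trap} from time $t_0$ on, with $C'\epsilon$ in place of $\epsilon$. Together with~\eqref{eq:onestep}, it gives $\|\xi_t\|\leq C''\epsilon$ for all $t\leq t_*$, with $C''$ independent of $\epsilon$. Therefore
\[
\|PP_\B(y_t)\|\leq\epsilon+C''\epsilon\leq3/5
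\]
for small $\epsilon$. Since $\|P_\B(y_t)\|=1$, the run is trapped up to time $t_*$. \qed

\subsection{Proof of Theorem~\ref{thm:biased}}

Given $A$, the vector $h=\zeta-\mu\ys$ has independent centered entries bounded by $2b[i]$. By Lemma~\ref{lem:gauss}, $\|Ph\|\leq\epsilon/6$ with probability at least $1-C/m$. Let $(p_t,q_t)$ be the planar orbit of $(\mu,1)$, and put $\tilde y_t=p_t\ys+q_th$. By~\eqref{eq:defect} and Proposition~\ref{prop:planar}, this is an $\epsilon$-pseudo-orbit that starts at $\zeta$. It has a margin $\delta\in(0,1/2]$ that depends only on $\beta$ and $\mu$. Let $\|e_0\|\leq c\leq\epsilon$.

Suppose that $\mu<\mu_c$. For $t\geq k$, the projections $P_\B(\tilde y_t)=\pm\zeta$ alternate. Also,
\[
|\eta_t^+|+|\eta_t^-|=2|q_t|\leq2\beta,
\]
so $2\beta\delta\leq|\eta_t^\pm|\leq2\beta(1-\delta)$. We apply~\eqref{eq:onestep} up to time $k$, and Lemma~\ref{lem:trap} afterwards. As in the previous proof, $\|\xi_t\|\leq C''\epsilon$ for all $t\leq t_*$. Since $\mu<1/2$,
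\[
\|PP_\B(y_t)\|\leq\|P\zeta\|+C''\epsilon\leq\mu+\epsilon+C''\epsilon\leq3/5
\]
for small $\epsilon$. Thus the run is trapped up to time $t_*$.

Suppose that $\mu>\mu_c$ and $\mu\notin X_\beta$. From some time $t_0=t_0(\beta,\mu)$ on, the planar states are aligned with a fixed sign $s$. By~\eqref{eq:onestep}, $\|e_{t_0}\|\leq C'\epsilon$, with $C'\geq1$ independent of $\epsilon$. For $t\geq t_0$ we have $\tilde y_t=(sp_t)(s\ys)+v$, where $v=q_{t_0}h$ and $\|Pv\|\leq\epsilon$. For small $\epsilon$, Lemma~\ref{lem:capture} applied to $s\ys$ shows that the run succeeds. \qed

\subsection{Proofs of Proposition~\ref{prop:resonance} and Corollary~\ref{cor:iff}}

Let $k=1/\beta$ and $h=\zeta-\mu\ys$, so that $\|Ph\|\leq c\mu$. Since $\mu\leq\beta/2$, the planar states $(\mu,1-t\beta)$ with $t<k$ are split, and $|\eta_t^\pm|\geq\beta/2$. The state at time $k$ is $(\mu,0)$, and the later states are $(p_t,0)$ with $\beta\leq p_t\leq1$. By~\eqref{eq:defect}, $\tilde y_t=p_t\ys+q_th$ is a $6c\mu$-pseudo-orbit, and $e_0=0$.

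For $t<k$ the margin is $1/4$, so~\eqref{eq:onestep} gives $\|e_k\|\leq C'c\mu$. At time $k$ the margin is $\mu/(2\beta)$, so
\[
\|e_{k+1}\|\leq(1+2\beta/\mu)C'c\mu+6c\mu\leq C''c.
\]
The constants $C',C''$ depend only on $\beta$. For small $c$, Lemma~\ref{lem:capture} applies from time $k+1$ on, with $v=0$ and $\delta=1/2$. This proves the proposition.

For the corollary, suppose first that $1/\beta$ is not an integer. Then Theorem~\ref{thm:unbiased} applies with $\lambda[i]=1$, and $t_*=\infty$ for large $m$. Now let $1/\beta$ be an integer. By rotation invariance and homogeneity, we may take $x_\star=(1,0,\ldots,0)$, dropping the normalization of $b$. Write $P\zeta=A\hat x$, where $\hat x=(A^TA)^{-1}A^T\zeta$. The law of large numbers gives $A^TA/m\to I$. The central limit theorem then shows that $\sqrt m\,\hat x$ converges in distribution to a centered Gaussian with covariance $\operatorname{diag}(3,1,\ldots,1)$. Hence the event
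\[
0<\hat x[1]\leq\beta/2,\qquad \|\hat x-\hat x[1]x_\star\|\leq\tfrac c2\,\hat x[1],\qquad \|A\|\leq2\|b\|
\]
has a positive limiting probability. On this event, the hypothesis of Proposition~\ref{prop:resonance} holds with $\mu=\hat x[1]$. \qed

\subsection{Proof of Proposition~\ref{prop:cycle}}

We use a sign-flipping argument like the one behind Bang's lemma~\cite{Bang}. Flipping the $i$th sign of $z$ changes $\|Pz\|^2$ by $4P[i,i]b[i]^2-4z[i](Pz)[i]$. By minimality,
\[
z[i](Pz)[i]\leq P[i,i]b[i]^2<\frac{2-\beta}{4-\beta}\,b[i]^2.
\]
In particular, $Pz\neq z$. Since $y=\frac\beta2\big(z-\frac{4-\beta}{2-\beta}Pz\big)$, we also get $z[i]y[i]>0$ for all $i$. Thus $P_\B(\pm y)=\pm z$, and~\eqref{eq:PQ} gives $T(\pm y)=\mp y$.

If $\|w\|<\min_i|y[i]|$, then $\pm y+w$ has the same signs as $\pm y$, so $T(\pm y+w)=\mp y+(I-\beta P)w$. As $\|I-\beta P\|\leq1$, induction yields
\[
y_t=(-1)^ty+Q(y_0-y)+(1-\beta)^tP(y_0-y),\qquad P_\B(y_t)=(-1)^tz.
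\]
The run therefore converges to the cycle $\pm y+Q(y_0-y)$. \qed

\subsection{Proof of Proposition~\ref{prop:complex}}

We regard $\CC^m$ as a real inner product space and use the standard reduction to a plane of principal vectors, as in~\cite{FZ,Lal}. Let $\Pi$ be the orthogonal projector onto the tangent space $\{\mathrm iz\odot w:\ w\in\RR^m\}$. The Jacobians of $T$ at the two points of the cycle are
\[
M_j=I-\beta P+G_j(2P-I)\Pi,\qquad G_1=\frac\beta r,\quad G_2=\frac\beta{\beta-r}.
\]
Note that $G_1+G_2=G_1G_2>4$, because $r\neq\beta/2$.

Every $u$ satisfies $\|\Pi u\|^2+\|\Pi(\mathrm iu)\|^2=\|u\|^2$, and $\col(A)$ is a nonzero complex subspace. Hence the largest eigenvalue $\alpha$ of $\Pi P\Pi$ is at least $1/2$. Let $v$ be a corresponding eigenvector. Then $\Pi Pv=\alpha v$ and $\Pi Qv=(1-\alpha)v$, so the real span $V$ of $Pv$ and $Qv$ is invariant under both $M_j$. If $\alpha<1$, these two vectors form a basis of $V$, in which
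\[
M_j|_V=\begin{pmatrix}1-\beta+G_j\alpha&G_j(1-\alpha)\\-G_j\alpha&1-G_j(1-\alpha)\end{pmatrix}.
\]
The determinant is $1-\beta+G_ja$, where $a=(2-\beta)\alpha-(1-\beta)\geq\beta/2$. If $\alpha=1$, then $V$ is a line and the same formula holds. Consequently,
\[
\det(M_2M_1|_V)=(1-\beta)^2+G_1G_2\,a(a+1-\beta)>(1-\beta)^2+\beta(2-\beta)=1.
\]
Thus $M_2M_1$ has an eigenvalue of modulus greater than one. \qed

\end{document}
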